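\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\tr{\mathrm{tr}\,}
\def\ord{\mathrm{ord}}

\begin{document}
\title{The order of the differential equations that determine a zonal polynomial
\thanks{{\bf Keywords.} Zonal polynomial, quaternion matrix, invariant
differential operator, Prouhet--Tarry--Escott problem, reverse Minkowski theorem.
{\bf 2020 Mathematics Subject Classification.} 05E05, 11C08, 11H06, 62H10}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the order of the invariant differential operators needed to identify a
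zonal polynomial of a real, complex or quaternion $m\times m$ matrix by its
eigenvalues. For almost all partitions in an $m\times t$ rectangle, with $t$
comparable to $m$, this order lies between constant multiples of
$\sqrt{m/\log m}$ and $\sqrt{m/\log m}\,(\log\log m)^2$. The proof also shows
that almost every subset of $\{0,\ldots,N-1\}$ is determined by its first
$o(\sqrt N)$ power sums. For every partition of $k$, order $O(k^{1/3})$ is
enough. Consequently the centre of the group algebra of $S_n$ is generated by
the class sums of cycles of length $O(n^{1/3})$.
\end{abstract}

\section{INTRODUCTION}

Zonal polynomials over the three real division algebras were constructed from
group representations by Gross and Richards \cite{GR}. Li and Xue \cite{LX},
adapting Muirhead \cite{Mu}, describe the quaternion zonal polynomials
$C_\kappa$ by three axioms: a lexicographically leading term, a second order
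differential equation and a normalization. They also recognize $C_\kappa$ from
its eigenvalue alone when they prove the mean value formula
\cite[Theorem 3.3]{LX}. Both steps work in degrees $k\le5$, which are the
degrees of their table. In degree $6$ two partitions can share an eigenvalue.
This does not affect the truth of the mean value formula, and the definition can
be repaired by using the dominance order \cite[Chapter VI]{Ma}. It does raise
the question of how far the method of eigenvalues can be taken. Write
$\ord(\kappa)$ for the least $r$ such that the invariant operators of order at
most $r$ single out $C_\kappa$.

For complex matrices this is a known question about central characters of the
symmetric group, which Katriel \cite{Ka} connected with the
Prouhet--Tarry--Escott problem on equal power sums. The maximum $k_*(n)$ of
$\ord(\kappa)$ over the partitions of $n$ was computed for $n\le79$ by Kemp and
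Ramgoolam \cite{KR}. Ben Geloun and Ramgoolam \cite[\S2.1.1]{BR} conjecture
that $k_*(n)=O(n^{1/4})$, and note that a bound $O(n^\alpha)$ with
$\alpha<1/2$ would suffice for their quantum algorithms. As for power sums, a
counting argument in the style of Bloch and P\'olya \cite{BP} shows that at
least $c\sqrt{N/\log N}$ of them are needed to identify a typical subset of
$\{0,\ldots,N-1\}$. Borwein, Erd\'elyi and K\'os \cite{BEK} proved that
$O(\sqrt N)$ are always enough. Their method applies to bounded real
coefficients, for which $\sqrt N$ is the true order. We know of no earlier
bound $o(\sqrt N)$, even for a typical subset.

Our main result is that the counting bound is typically correct, up to a factor
$(\log\log)^2$. Consider the partitions with at most $m$ parts, each at most
$t$. For $t=2n-2m+1$ they index the formula of \cite[Theorem 5.1]{LX} that gives
the law of the smallest eigenvalue of a quaternion Wishart matrix. When $t$ is
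comparable to $m$, we prove that almost all of them satisfy
$$
c\sqrt{\frac m{\log m}}\le\ord(\kappa)\le C\sqrt{\frac m{\log m}}\,(\log\log m)^2 .
$$
The upper bound comes from showing that the lattice of integer polynomials with
a high order zero at $1$ has no dense sublattice, and then applying the reverse
Minkowski theorem \cite{RS}. We also prove $\ord(\kappa)=O(k^{1/3})$ for every
partition of $k$, and $\ord(\kappa)=k^{1/4+o(1)}$ for almost all of them when
$m\ge k$. This supplies the bound needed in \cite{BR}, though not the
conjecture made there.

Notation and quoted results are collected in \S2. In \S3 the question is
translated into one about power sums. The lattice estimate occupies \S4, and the
bounds for $\ord(\kappa)$ are proved in \S5.

\section{PRELIMINARY}

Let $\beta=1,2,4$ for real, complex and quaternion matrices, respectively. A
partition $\kappa=(k_1,\ldots,k_m)$ has at most $m$ nonzero parts, and
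partitions of the same integer are ordered lexicographically. Put
$$
x_i(\kappa)=2k_i-\beta i,\qquad i=1,\ldots,m .
$$
These are strictly decreasing integers. By $C_\kappa(Y)$ we always mean the
zonal polynomial of \cite{GR}. The $C_\kappa$ form a basis of the symmetric
polynomials in the eigenvalues $y_1,\ldots,y_m$ of $Y$, and they satisfy
\begin{enumerate}
\item[(i)] the lexicographically highest monomial of $C_\kappa$ is
$y_1^{k_1}\cdots y_m^{k_m}$;
\item[(iii)] the sum of the $C_\kappa$ over the partitions of $k$ is $(\tr Y)^k$.
\end{enumerate}
The numbering is that of \cite[Definition 3.1]{LX}. A differential operator on
the positive definite matrices is called invariant if it commutes with all
substitutions $Y\mapsto LYL^H$, with $L$ invertible. The Harish-Chandra
isomorphism takes the following form
(\cite[Chapter XIV]{FK}, \cite[Chapter II, \S5]{He}).

\begin{lemma}\label{HC}
If $D$ is invariant and of order at most $r$, there is a symmetric polynomial
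$\gamma_D$ of degree at most $r$ such that
$DC_\kappa=\gamma_D(x_1(\kappa),\ldots,x_m(\kappa))C_\kappa$ for all $\kappa$.
Every symmetric polynomial of degree at most $r$ arises in this way.
\end{lemma}

We write $A\ll B$ for $A\le CB$ with $C$ absolute, and $A\asymp B$ for
$A\ll B\ll A$. The letter $p$ denotes a prime, $\Lambda$ is the von Mangoldt
function, $\varphi$ is Euler's function and $\Phi_q$ is the $q$th cyclotomic
polynomial. We use Mertens' estimates
$$
\sum_{d\le x}\frac{\Lambda(d)}d=\log x+O(1),\qquad
\sum_{p\le x}\frac{\log p}{p-1}=\log x+O(1)\qquad(x\ge1),
$$
$$
\sum_{p\le x}\frac1p=\log\log x+O(1),\qquad
\prod_{p\le x}\Big(1-\frac1p\Big)^{-1}\asymp\log x\qquad(x\ge2).
$$
The next lemma records the classical discriminant of $\Phi_q$ and the
resultants computed in \cite{Ap}.

\begin{lemma}\label{cyc}
Let $\zeta$ run over the primitive $q$th roots of unity, and let $d\ge2$. Then
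\begin{align*}
\sum_\zeta\log|\Phi_q'(\zeta)|&=\varphi(q)\Big(\log q-\sum_{p\mid q}\frac{\log p}{p-1}\Big),\\
\log|\mathrm{Res}(\Phi_q,\Phi_{qd})|&=\varphi(q)\Lambda(d).
\end{align*}
\end{lemma}

The determinant of a lattice is its covolume in its own real span, and
sublattices may have any rank. By Minkowski's theorem, a lattice $\Gamma$ of
rank $n$ contains a nonzero vector of length at most
$\sqrt n\,(\det\Gamma)^{1/n}$. The reverse Minkowski theorem of Regev and
Stephens-Davidowitz \cite[Theorem 1.2]{RS} is the following statement.

\begin{lemma}\label{RM}
Let $\Gamma$ be a lattice of rank $n$, all of whose nonzero sublattices have
determinant at least $1$. Then, with $\tau=10(\log n+2)$,
$$
\sum_{f\in\Gamma}\exp(-\pi\tau^2\|f\|^2)\le\frac32 .
$$
\end{lemma}

Polynomials are identified with their coefficient vectors. Thus $\|f\|$ is the
Euclidean norm of the coefficients and $\|f\|_1$ is the sum of their absolute
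values. A Laurent polynomial $\sum f_xz^x$ vanishes to order at least $r$ at $1$
if and only if $\sum f_xP(x)=0$ for all polynomials $P$ of degree less than $r$.
If it is nonzero, it then has more than $r$ nonzero coefficients, by
Vandermonde's determinant.

\section{ZONAL POLYNOMIALS AND POWER SUMS}

\begin{definition}
For $r\ge1$ and partitions $\kappa,\lambda$ with at most $m$ parts, write
$\kappa\sim_r\lambda$ if
$$
\sum_{i=1}^mx_i(\kappa)^j=\sum_{i=1}^mx_i(\lambda)^j,\qquad j=1,\ldots,r .
$$
The order $\ord(\kappa)$ is the least $r$ for which $\kappa$ is alone in its
$\sim_r$ class.
\end{definition}

Equivalent partitions have the same degree, and $\ord(\kappa)\le m$. For a
partition of $k$, the order does not depend on $m$ once $m\ge k$. By Lemma
\ref{HC}, $\ord(\kappa)\le r$ means that $C_\kappa$ is, up to a scalar, the only
symmetric polynomial with its eigenvalues under the invariant operators of order
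at most $r$. The same number governs the axiomatic definition. Consider the
condition
\begin{enumerate}
\item[(ii)$_r$] $C_\kappa$ is an eigenfunction of every invariant operator of
order at most $r$.
\end{enumerate}
For homogeneous symmetric polynomials, (ii)$_2$ is equivalent to condition (ii)
of \cite[Definition 3.1]{LX}.

\begin{lemma}
Let $\kappa$ be a partition of $k$. Every family $(C'_\mu)$ of symmetric
homogeneous polynomials of degree $k$ satisfying {\rm(i)}, {\rm(ii)}$_r$ and
{\rm(iii)} has $C'_\kappa=C_\kappa$ if and only if $\ord(\kappa)\le r$.
\end{lemma}
\begin{proof}
By (i), $C'_\mu=\sum_{\lambda\le\mu}a_{\mu\lambda}C_\lambda$ with
$a_{\mu\mu}\ne0$. Condition (ii)$_r$ says that $a_{\mu\lambda}=0$ unless
$\lambda\sim_r\mu$, and (iii) says that $\sum_\mu a_{\mu\lambda}=1$. If $\kappa$
is alone in its class, these give $C'_\kappa=C_\kappa$. Otherwise $\kappa$ is
one of two equivalent partitions $\mu>\lambda$. Replacing $C_\mu,C_\lambda$ by
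$C_\mu+\frac12C_\lambda,\ \frac12C_\lambda$ then preserves all three conditions.
\end{proof}

For example, let $\beta=4$ and $m=3$. The partitions $(4,1,1)$ and $(3,3,0)$
give the triples $(4,-6,-10)$ and $(2,-2,-12)$. Both have sum $-12$ and sum of
squares $152$, so neither polynomial is determined by (i), (ii)$_2$ and (iii).

Our lower bounds use the usual count of power sums (cf. \cite{BP,BR}).

\begin{lemma}\label{count}
Let $M\ge2m+1$. At most $M^{2r^2}$ partitions satisfy both
$\max_i|x_i(\kappa)|\le M$ and $\ord(\kappa)\le r$.
\end{lemma}
\begin{proof}
The $j$th power sum takes at most $2mM^j+1\le M^{j+1}$ values, and
$\sum_{j=1}^r(j+1)\le2r^2$.
\end{proof}

\section{THE LATTICE OF POLYNOMIALS VANISHING AT ONE}

Let
$$
K(N,r)=\{f\in\Z[z]:\ \deg f<N,\ (z-1)^r\mid f\}.
$$
Throughout this section,
\begin{equation}\label{par}
h=\log N,\qquad \ell=\log h,\qquad
r=\Big\lceil C_0\,\ell^2\sqrt{N/h}\,\Big\rceil,\qquad Q=\lfloor r/h^2\rfloor .
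\end{equation}
Here $C_0\ge1$ is an absolute constant, to be fixed in Lemma \ref{analytic}, and
$N$ is sufficiently large in terms of $C_0$. Implied constants do not depend on
$C_0$. We have
$$
\sqrt{N/h}\le r\le\sqrt N,\qquad h/3\le\log Q\le h/2,\qquad N/Q^2\le4h^5 .
$$

It is known that a small integer polynomial with a high order zero at $1$ must
also vanish at other roots of unity \cite{BV,Am,BM}. We need these forced zeros
to be common to a whole sublattice, and we need to control their multiplicities
on average.

Let $\cR$ be the set of positive integers $q\le Q$ with no prime factor $p\le h$.
In particular $1\in\cR$. Put $H=\sum_{q\in\cR}1/q$. Since
$$
\sum_{n\le Q}\frac1n\le H\prod_{p\le h}\Big(1-\frac1p\Big)^{-1}
\quad\text{and}\quad H\le\prod_{h<p\le Q}\Big(1-\frac1p\Big)^{-1},
$$
we have $H\asymp h/\ell$. For $v:\cR\to\R$ define
$$
\bar v=\frac1H\sum_{q\in\cR}\frac{v_q}q,\qquad
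\cE(v)=\sum_{n,d:\ nd\in\cR}\frac{\Lambda(d)}{nd}(v_{nd}-v_n)^2,
$$
$$
(\cA v)_q=\sum_{d\mid q}\Lambda(d)(v_{q/d}-v_q)
+\sum_{d:\ qd\in\cR}\frac{\Lambda(d)}d(v_{qd}-v_q).
$$
The operator $\cA$ is a reversible relative of the von Mangoldt chains of
\cite{vM}. Collecting the two terms that belong to each pair $\{n,nd\}$ gives
\begin{equation}\label{green}
\cE(v)=\sum_{q\in\cR}\frac{(1-v_q)(\cA v)_q}q .
\end{equation}

\begin{lemma}\label{poincare}
For every $v:\cR\to\R$ we have $(v_1-\bar v)^2\ll(\ell/h)\,\cE(v)$.
\end{lemma}
\begin{proof}
For $n>1$ let $P(n)$ be the least prime factor of $n$. Join each $q\in\cR$ to
$1$ by repeatedly removing the least prime factor. If this path uses the step
from $n$ to $n/P(n)$, then all prime factors of $q/n$ lie in $(h,P(n)]$. The sum
of $1/(qH)$ over such $q$ is at most
$$
\frac1{nH}\prod_{h<p\le P(n)}\Big(1-\frac1p\Big)^{-1}\ll\frac{\log P(n)}{nh}.
$$
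Telescoping along the paths and applying the Cauchy--Schwarz inequality, we get
\begin{align*}
|v_1-\bar v|&\ll\frac1h\sum_{1<n\in\cR}\frac{\log P(n)}n\,|v_n-v_{n/P(n)}|\\
&\le\frac1h\Big(\sum_{1<n\le Q}\frac{\log P(n)}n\Big)^{1/2}\cE(v)^{1/2}.
\end{align*}
The last sum is at most
$$
\sum_{p\le Q}\frac{\log p}p\prod_{p\le p'\le Q}\Big(1-\frac1{p'}\Big)^{-1}
\ll\log Q\sum_{p\le Q}\frac1p\ll h\ell,
$$
where $p'$ is also prime. This proves the lemma.
\end{proof}

\begin{lemma}\label{arith}
Let $0\ne f\in K(N,r)$ with $\|f\|_1\le N^4$. Let $\nu_q$ be the multiplicity of
$\Phi_q$ in $f$, and put $v_q=\min\{1,\varphi(q)\nu_q/r\}$. Then
$$
\sum_{q\in\cR}\frac{v_q^2}q\gg\frac h{\ell^3}.
$$
\end{lemma}
\begin{proof}
Put $u_q=\varphi(q)\nu_q/r$, and write $f=g\prod_{q\in\cR}\Phi_q^{\nu_q}$ with
$g\in\Z[z]$. Fix $q\in\cR$, let $\nu=\nu_q$, and let $\zeta$ be a primitive
$q$th root of unity. Then
$$
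\frac{f^{(\nu)}(\zeta)}{\nu!}
=g(\zeta)\,\Phi_q'(\zeta)^\nu\prod_{q'\in\cR\setminus\{q\}}\Phi_{q'}(\zeta)^{\nu_{q'}} .
$$
Let $S$ be the sum of $\log|f^{(\nu)}(\zeta)/\nu!|$ over all such $\zeta$. Every
factor on the right is a nonzero algebraic integer, so its norm has absolute
value at least $1$. We keep the factor $\Phi_q'(\zeta)^\nu$ and the factors with
$q'=q/d$ or $q'=qd$. Note that $\varphi(qd)\le d\varphi(q)$ and
$$
\sum_{p\mid q}\frac{\log p}{p-1}\le\frac{\log q}{h-1}\le1 .
$$
Hence Lemma \ref{cyc} gives
\begin{equation}\label{low}
\frac Sr\ge u_q(\log q-1)+\sum_{d\mid q}\Lambda(d)u_{q/d}
+\sum_{d:\ qd\in\cR}\frac{\Lambda(d)}du_{qd}.
\end{equation}
On the other hand, $(Q/q)^\nu/\nu!\le e^{Q/q}$, and therefore
$$
\frac{|f^{(\nu)}(\zeta)|}{\nu!}\le N^4\frac{N^\nu}{\nu!}
\le N^4\Big(\frac{Nq}Q\Big)^\nu e^{Q/q}.
$$
It follows that
\begin{equation}\label{up}
\frac Sr\le u_q\log\frac{Nq}Q+\frac{(4h+1)Q}r\le u_q\log\frac{Nq}Q+\frac5h .
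\end{equation}
By Mertens' estimates,
$$
\sum_{d\mid q}\Lambda(d)+\sum_{d:\ qd\in\cR}\frac{\Lambda(d)}d
\ge\log q+\log\frac Qq-\ell-O(1).
$$
Together with (\ref{low}) and (\ref{up}), this yields
\begin{equation}\label{super}
(\cA u)_q\le u_q\Big(\log\frac N{Q^2}+\ell+O(1)\Big)+\frac5h\le7\ell u_q+\frac5h .
\end{equation}

Now use (\ref{green}). The terms with $v_q=1$ vanish. If $v_q<1$, then
$v_q=u_q$, and $(\cA v)_q\le(\cA u)_q$ because $v\le u$. So (\ref{super}) gives
$$
\cE(v)\le H\,(7\ell\bar v+5/h)\ll h\bar v+1/\ell .
$$
Since $\nu_1\ge r$, we have $v_1=1$. Lemma \ref{poincare} now gives
$(1-\bar v)^2\ll\ell\bar v+1/h$, which forces $\bar v\gg1/\ell$. Finally,
$\sum v_q^2/q\ge H\bar v^2\gg h/\ell^3$ by the Cauchy--Schwarz inequality.
\end{proof}

Multiple zeros on the unit circle increase the norm of a polynomial
(cf. \cite{BV,Am}). We need a version for the Euclidean norm that loses no power
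of $N$.

\begin{lemma}\label{analytic}
The constant $C_0$ can be chosen so that the following holds. Let $f$ and
$\nu_q$ be as in Lemma \ref{arith}. Let $g\in\R[z]$ have degree less than $N$
and leading coefficient of absolute value at least $1$. If
$\prod_{q\in\cR}\Phi_q^{\nu_q}$ divides $g$, then $\|g\|\ge h^2$.
\end{lemma}
\begin{proof}
Put $G=g/\|g\|$, $\cR'=\{q\in\cR:v_q\ge1/h\}$ and $E_q=rv_q/q$. For $q\in\cR'$
we have $h\le E_q\le\nu_q$. To each primitive $q$th root of unity $\zeta$, with
$q\in\cR'$, attach the arc
$$
\{\zeta e^{i\theta}:\ |\theta|\le E_q/(8N)\}.
$$
Distinct roots of orders $q$ and $q'$ are at angular distance at least
$2\pi/(qq')$. The half-lengths of their arcs add up to at most
$rQ/(4Nqq')\le1/(qq')$. So the arcs are disjoint.

The function $\theta\mapsto G(\zeta e^{i\theta})$ vanishes to order at least
$\nu=\nu_q$ at $0$, and its $\nu$th derivative is bounded by $N^\nu\sqrt N$. On
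the arc, Taylor's formula gives
$$
|G(\zeta e^{i\theta})|\le\sqrt N\,\frac{(N|\theta|)^\nu}{\nu!}
\le\sqrt N\,(e/8)^\nu\le e^{h/2-\nu}\le e^{-E_q/2}.
$$
The arc has normalized measure $E_q/(8\pi N)$. Off the arcs we use
$\log|G|\le|G|^2/2$, and the mean of $|G|^2$ on the circle is $1$. By Jensen's
formula the mean of $\log|g|$ is nonnegative. Therefore
$$
0\le\log\|g\|+\frac12-\frac1{16\pi N}\sum_{q\in\cR'}\varphi(q)E_q^2 .
$$
An element of $\cR$ has at most $h/2$ prime factors, all greater than $h$, so
$\varphi(q)\ge q/2$. The elements of $\cR\setminus\cR'$ contribute at most
$H/h^2=o(1)$ to $\sum v_q^2/q$. By Lemma \ref{arith},
$$
\log\|g\|+\frac12\gg\frac{r^2}N\sum_{q\in\cR'}\frac{v_q^2}q
\gg\frac{r^2h}{N\ell^3}\ge C_0^2\,\ell .
$$
For a large enough $C_0$ this gives $\log\|g\|\ge2\ell$.
\end{proof}

\begin{theorem}\label{lattice}
Let $N$ be sufficiently large and let $r$ be given by {\rm(\ref{par})}. Every
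sublattice of $K(N,r)$ of rank $n\ge1$ has determinant at least
$(\log N)^{2n}$. Moreover,
\begin{equation}\label{mass}
\sum_{0\ne f\in K(N,r)}\exp\Big(-\frac{\|f\|^2}{\log N}\Big)\le\frac12 .
\end{equation}
\end{theorem}
\begin{proof}
Suppose that the first assertion fails. Choose a sublattice $\Gamma$ of least
rank $n\ge1$ with $\det\Gamma<h^{2n}$.

We first construct linearly independent $b_1,\ldots,b_n\in\Gamma$ whose
Gram--Schmidt vectors $b_j^*$ have length at most $\sqrt N h^2$. Suppose that
$b_1,\ldots,b_j$ have been chosen, where $0\le j<n$, and let $V$ be their real
span. By minimality, $\det(\Gamma\cap V)\ge h^{2j}$, the zero lattice having
determinant $1$. The projection of $\Gamma$ on $V^\perp$ is thus a lattice of
rank $n-j$ and determinant less than $h^{2(n-j)}$. By Minkowski's theorem it
contains a nonzero vector of length at most $\sqrt Nh^2$. Lift this vector to
$b_{j+1}\in\Gamma$. After subtracting integer multiples of $b_j,\ldots,b_1$ in
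turn, we may assume that its coefficients along $b_1^*,\ldots,b_j^*$ are at most
$1/2$ in absolute value. In this way $\|b_j\|\le Nh^2$ for all $j$.

For $q\in\cR$, let $\nu_q$ be the largest integer such that $\Phi_q^{\nu_q}$
divides every element of $\Gamma$. The condition that $\Phi_q^{\nu_q+1}$ divides
$\sum a_jb_j$ defines a proper subspace of vectors $(a_j)$. Such a subspace
contains at most $(Q+1)^{n-1}$ points of $\{0,\ldots,Q\}^n$. Since $|\cR|\le Q$,
some point of this grid avoids all these subspaces. The corresponding polynomial
$f=\sum a_jb_j$ contains $\Phi_q$ with multiplicity exactly $\nu_q$ for every
$q\in\cR$, and
$$
\|f\|_1\le\sqrt N\cdot NQ\cdot Nh^2\le N^4 .
$$
So Lemma \ref{analytic} applies with these $\nu_q$.

Now take a basis $g_1,\ldots,g_n$ of $\Gamma$ with strictly increasing degrees
(Hermite normal form). Its Gram--Schmidt vector $g_j^*$ is a real polynomial
with the same leading coefficient as $g_j$, which is a nonzero integer. It is
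divisible by $\prod_{q\in\cR}\Phi_q^{\nu_q}$. Hence $\|g_j^*\|\ge h^2$, and
$\det\Gamma=\prod\|g_j^*\|\ge h^{2n}$. This is a contradiction.

We may therefore apply Lemma \ref{RM} to $h^{-2}K(N,r)$. For large $N$ we have
$100\pi(h+2)^2/h^4\le1/h$. Removing the term $f=0$ gives (\ref{mass}).
\end{proof}

\begin{corollary}
Let $N$ and $r$ be as in Theorem \ref{lattice}, so that
$r=O(\sqrt{N/\log N}\,(\log\log N)^2)$. With probability at least $1-e^{-r/2}$,
a uniformly random subset $A$ of $\{0,\ldots,N-1\}$ is determined, among all
subsets, by the sums $\sum_{x\in A}x^j$, $0\le j<r$.
\end{corollary}
\begin{proof}
If $B\ne A$ has the same sums, then $f=\sum_{x\in A}z^x-\sum_{x\in B}z^x$ is a
nonzero element of $K(N,r)$ with coefficients $0,\pm1$. A given such $f$
prescribes the membership in $A$ of $\|f\|^2>r$ points. This event has
probability $2^{-\|f\|^2}\le e^{-r/2}e^{-\|f\|^2/h}$. Now sum over $f$ and use
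(\ref{mass}).
\end{proof}

\section{THE ORDER OF A ZONAL POLYNOMIAL}

Let $B(m,t)$ be the set of partitions with at most $m$ parts, each at most $t$.
In the definition of $\ord(\kappa)$, the competing partitions have at most $m$
parts but need not lie in $B(m,t)$.

\begin{theorem}\label{main}
Let $\beta\in\{1,2,4\}$ and $a\ge1$. There are positive constants $c,C,m_0$,
depending only on $a$, with the following property. If $m\ge m_0$ and
$m/a\le t\le am$, then
$$
c\sqrt{\frac m{\log m}}\le\ord(\kappa)\le C\sqrt{\frac m{\log m}}\,(\log\log m)^2
$$
for all $\kappa\in B(m,t)$, apart from a proportion at most
$\exp(-\sqrt{m/\log m})$.
\end{theorem}
\begin{proof}
Put $M=2t+4m$, so that $|x_i(\kappa)|\le M$ on $B(m,t)$. We have
$|B(m,t)|=\binom{m+t}m\ge2^{m/a}$. If $c$ is small enough, Lemma \ref{count}
shows that the lower bound fails for a proportion at most $2^{-m/(2a)}$.

For the upper bound, let $\kappa$ be uniform on $B(m,t)$, and put
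$X(\kappa)=\{x_1(\kappa),\ldots,x_m(\kappa)\}$ and $\rho=m/(m+t)$. We claim that
for every finite $S\subset\Z$,
\begin{equation}\label{occupy}
\Pr(S\subset X(\kappa))\le(m+t+1)\rho^{|S|}.
\end{equation}
Consider a walk that starts at $-\beta m$ and takes $m+t$ independent steps.
With probability $\rho$ it marks its present site and moves by $\beta$.
Otherwise it moves by $2$ without marking. The walk is strictly increasing.
Conditioning successively on its first arrival at or beyond each point of $S$,
we see that all of $S$ is marked with probability at most $\rho^{|S|}$.

The most likely number of marks is $m$, so this number has probability at least
$1/(m+t+1)$. Given that there are $m$ marks, let $k_i$ be the number of
non-marking steps before the $(m+1-i)$th mark. Then $\kappa=(k_i)$ is uniform on
$B(m,t)$, and the marked set is $X(\kappa)$. This proves (\ref{occupy}).

Let $N=4M+1$, and let $r$ be given by (\ref{par}). Suppose that
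$\lambda\sim_r\kappa$ and $\lambda\ne\kappa$. Choose an even $j$ with
$\log_2m\le j\le r$. Then $\sum_ix_i(\lambda)^j\le mM^j$, so
$|x_i(\lambda)|\le2M$ for all $i$. Hence
$$
f=z^{2M}\sum_{i=1}^m\big(z^{x_i(\kappa)}-z^{x_i(\lambda)}\big)
$$
is a nonzero element of $K(N,r)$ with coefficients $0,\pm1$. Exactly
$\|f\|^2/2$ of them equal $1$, and their exponents, shifted by $-2M$, belong to
$X(\kappa)$.

Put $\delta=\frac14\log(1+1/a)$, so that $\rho\le e^{-4\delta}$. For large $m$
we have $\delta\ge1/\log N$. Also $\|f\|^2>r$ for every nonzero $f\in K(N,r)$.
By (\ref{occupy}) and (\ref{mass}),
$$
\Pr(\ord(\kappa)>r)\le(m+t+1)\sum_{0\ne f\in K(N,r)}e^{-2\delta\|f\|^2}
\le(m+t+1)e^{-\delta r}.
$$
Up to factors depending only on $a$, the number $r$ is
$\sqrt{m/\log m}\,(\log\log m)^2$. The theorem follows.
\end{proof}

We turn to arbitrary partitions of $k$, which may have very long rows or
columns. Case (1) of the next lemma is the bound of \cite{BEK}, and we follow
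their idea of isolating an extreme point with Chebyshev polynomials. Case (2)
allows a much longer support, provided that it thins out.

\begin{lemma}\label{needle}
Let $g=\sum g_xz^x$ be a nonzero Laurent polynomial with integer coefficients
$|g_x|\le2$. Let $Z=\{x:g_x\ne0\}$, and let $R$ be a positive integer. Suppose
that either
\begin{enumerate}
\item[$(1)$] $Z\subset[-R^2,R^2]$, or
\item[$(2)$] for every $u>0$, at most $R^3/u$ points of $Z$ have $|x|\ge u$.
\end{enumerate}
Then $g$ vanishes to order at most $60R$ at $1$.
\end{lemma}
\begin{proof}
Replacing $z$ by $1/z$ if necessary, assume that $x_0=\max_{x\in Z}|x|$ lies in
$Z$. It suffices to find a polynomial $P$ of degree at most $60R$ with
$P(x_0)=1$ and $\sum_{x\in Z\setminus\{x_0\}}|P(x)|\le1/4$, for then
$\sum g_xP(x)\ne0$.

For an integer $s\ge1$ put
$$
W_s(d)=\Big(\frac{1-T_{2s}(1-2d/s^2)}{8d}\Big)^2,
$$
where $T_{2s}$ is the Chebyshev polynomial. Then $W_s$ is a polynomial of degree
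less than $4s$, and $W_s(0)=1$. Further,
$$
W_s(d)\le\frac1{16d^2}\quad(0<d\le s^2),\qquad
W_s(d)\le\Big(\frac{4d}{s^2}\Big)^{4s}\quad(d>s^2).
$$
In particular $\sum_{d=1}^{s^2}W_s(d)<1/8$. If $x_0\le R^2$, we take
$P(x)=W_{2R}(x_0-x)$.

Otherwise (2) holds, and $R^2<x_0\le R^3$. Put $s=\lceil2R^3/x_0\rceil$. Then
$s\le2R$ and $s\le3R^3/x_0$, so $2x_0/s^2\le(2R/s)^3$. The set
$$
Z'=\{w\in Z:\ |w|\ge x_0/2,\ x_0-w>s^2\}
$$
has at most $s$ elements. Take
$$
P(x)=W_s(x_0-x)\Big(\frac x{x_0}\Big)^{50R}\prod_{w\in Z'}\frac{x-w}{x_0-w},
$$
which has degree at most $60R$ and vanishes on $Z'$. At the points of $Z$ with
$0<x_0-x\le s^2$, all factors after the first have absolute value at most $1$.
These points contribute less than $1/8$. The remaining points have $|x|<x_0/2$,
so there are at most $2R^3$ of them. At each one,
$$
|P(x)|\le4^{4s}(2R/s)^{15s}\,2^{-50R}\le2^{16R}e^{30R/e}\,2^{-50R}\le2^{-18R},
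$$
where we used $(2R/s)^s\le e^{2R/e}$. They also contribute less than $1/8$.
\end{proof}

\begin{theorem}\label{degree}
Let $\beta\in\{1,2,4\}$.
\begin{enumerate}
\item[$(1)$] For every $m$, every partition $\kappa$ of $k\ge1$ with at most $m$
parts has $\ord(\kappa)\le360\,k^{1/3}$.
\item[$(2)$] If $m\ge k$ and $k\to\infty$, all but a proportion $o(1)$ of the
partitions of $k$ satisfy
$$
k^{1/4}(\log k)^{-1/2}\ll\ord(\kappa)\ll k^{1/4}(\log k)^{1/2}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\lambda\sim_r\kappa$ with $\lambda\ne\kappa$. Appending zero parts, we
may assume that $m>k$. Put $G_\kappa=(1-z^{-\beta})\sum_iz^{x_i(\kappa)}$. Then
$g=G_\kappa-G_\lambda$ is nonzero and vanishes to order at least $r+2$ at $1$.

A maximal run $k_i=\cdots=k_{i'}=v$ of equal parts contributes
$z^{2v-\beta i}-z^{2v-\beta(i'+1)}$ to $G_\kappa$. These exponents are all
distinct, so $|g_x|\le2$. The last term $-z^{-\beta(m+1)}$ cancels in $g$. Every
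other exponent of $G_\kappa$ has the form $2v-\beta j$, where
$$
0\le v\le k,\qquad 1\le j\le k+1,\qquad v(j-1)\le k,
$$
and each value $v$ occurs at most twice. In particular $(v+1)j\le4k$.

An exponent at least $u>0$ comes from a part $v\ge u/2$, so there are at most
$4k/u$ such exponents. An exponent at most $-u$ has $j\ge u/4$, and hence
$v+1\le16k/u$, so there are at most $32k/u$ of these. The same holds for
$\lambda$. Thus Lemma \ref{needle}(2) applies with
$R=\lceil(72k)^{1/3}\rceil\le6k^{1/3}$, and $r+2\le360k^{1/3}$. This proves (1).

(2) We may take $m=k$. For large $k$ there are more than $2^{\sqrt k}$
partitions of $k$, so the lower bound follows from Lemma \ref{count} with $M=4k$.

By the theorem of Erd\H{o}s and Lehner \cite{EL}, for almost all partitions of
$k$ both the largest part and the number of parts are at most
$b=\sqrt k\log k$. Let $\kappa$ be such a partition, and put
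$$
J_\kappa=\sum_i\sum_{j=1}^{k_i}z^{2(j-1)-\beta i}.
$$
This is a sum of $k$ monomials with exponents in $[-4b,4b]$. If
$\lambda\sim_r\kappa$ and $\lambda\ne\kappa$, the polynomial $g$ above equals
$(1-z^{-\beta})(z^2-1)(J_\kappa-J_\lambda)$. So the exponents of $J_\kappa$ and
$J_\lambda$ have the same power sums in all degrees less than $r$. We may assume
that $r>\log_2k+2$. An even degree at least $\log_2k$ then shows that the
exponents of $J_\lambda$ lie in $[-8b,8b]$. Hence those of $g$ lie in
$[-8b-4,8b+4]$, and Lemma \ref{needle}(1) gives $r\ll\sqrt b$.
\end{proof}

\begin{corollary}
Let $k_*(n)$ be the least $r$ such that the class sums of the cycles of lengths
$2,\ldots,r$ generate the centre of $\mathbb{C}[S_n]$ as a unital algebra. For
$n\ge2$,
$$
n^{1/4}(\log n)^{-1/2}\ll k_*(n)\le360\,n^{1/3}.
$$
\end{corollary}
\begin{proof}
Central elements generate the centre exactly when their eigenvalues separate the
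irreducible representations. Put
$$
P_j(\kappa)=\sum_i\Big[\big(k_i-i+\tfrac12\big)^j-\big(-i+\tfrac12\big)^j\Big].
$$
On the representation indexed by $\kappa$, the sum of the $j$-cycles acts as
$P_j(\kappa)/j$ plus a polynomial in $P_1(\kappa),\ldots,P_{j-1}(\kappa)$
\cite[\S\S1, 3]{IO}. Hence $k_*(n)$ is the maximum of $\ord(\kappa)$ over the
partitions of $n$, for $\beta=2$ and $m=n$. Now apply Theorem \ref{degree}.
\end{proof}

\begin{remark}
Two gaps are left open: the factor $(\log\log m)^2$ in Theorem \ref{main}, and
the interval between the exponents $1/4$ and $1/3$ for the worst partition of
$k$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{vM} B. Alexeev, K. Barreto, Y. Li, J. D. Lichtman, L. Price,
J. I. Shah, Q. Tang and T. Tao, Primitive sets and von Mangoldt chains:
Erd\H{o}s Problem \#1196 and beyond, arXiv:2605.00301.
\bibitem{Am} F. Amoroso, Polynomials with prescribed vanishing at roots of
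unity, Boll. Un. Mat. Ital. B (7) 9 (1995).
\bibitem{Ap} T. M. Apostol, Resultants of cyclotomic polynomials, Proc. Amer.
Math. Soc. 24 (1970), 457--462.
\bibitem{BR} J. Ben Geloun and S. Ramgoolam, The quantum detection of projectors
in finite-dimensional algebras and holography, arXiv:2303.12154.
\bibitem{BP} A. Bloch and G. P\'olya, On the roots of certain algebraic
equations, Proc. London Math. Soc. (2) 33 (1932), 102--114.
\bibitem{BV} E. Bombieri and J. D. Vaaler, Polynomials with low height and
prescribed vanishing, in Analytic Number Theory and Diophantine Problems,
Progr. Math. 70, Birkh\"auser, 1987, 53--73.
\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os, Littlewood-type problems on
$[0,1]$, Proc. London Math. Soc. (3) 79 (1999), 22--46.
\bibitem{BM} P. Borwein and M. J. Mossinghoff, Polynomials with height 1 and
prescribed vanishing at 1, Experiment. Math. 9 (2000), 425--433.
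\bibitem{EL} P. Erd\H{o}s and J. Lehner, The distribution of the number of
summands in the partitions of a positive integer, Duke Math. J. 8 (1941),
335--345.
\bibitem{FK} J. Faraut and A. Kor\'anyi, Analysis on Symmetric Cones, Oxford
University Press, 1994.
\bibitem{GR} K. I. Gross and D. St. P. Richards, Special functions of matrix
argument I, Trans. Amer. Math. Soc. 301 (1987), 781--811.
\bibitem{He} S. Helgason, Groups and Geometric Analysis, Academic Press, 1984.
\bibitem{IO} V. Ivanov and G. Olshanski, Kerov's central limit theorem for the
Plancherel measure on Young diagrams, in Symmetric Functions 2001, Kluwer, 2002,
93--151.
\bibitem{Ka} J. Katriel, Minimal set of class-sums characterizing the ordinary
irreducible representations of the symmetric group, and the Tarry--Escott
problem, Discrete Math. 173 (1997), 91--95.
\bibitem{KR} G. Kemp and S. Ramgoolam, BPS states, conserved charges and centres
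of symmetric group algebras, arXiv:1911.11649.
\bibitem{LX} F. Li and Y. Xue, Zonal polynomials and hypergeometric functions of
quaternion matrix argument, arXiv:0901.3379.
\bibitem{Ma} I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed.,
Oxford University Press, 1995.
\bibitem{Mu} R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley,
1982.
\bibitem{RS} O. Regev and N. Stephens-Davidowitz, A reverse Minkowski theorem,
Ann. of Math. (2) 199 (2024), 1--49.
\end{thebibliography}
\end{document}
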